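# A tight smoothed analysis of the infeasibility-guided algorithm for quadratic resource allocation with nested constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic resource allocation problems with lower and upper nested constraints are often solved by dropping these constraints, fixing the one that is violated most, and recursing on both sides of it. This method takes quadratic time in the worst case, yet in experiments it keeps up with $O(n\log n)$ algorithms. We ask whether noise in the data accounts for this, and show that it does so only in part. Suppose that the linear cost coefficients, which in battery scheduling are the loads, are independent with densities at most $\phi$. Under a non-saturation condition that cannot be omitted, the smoothed running time for a battery of capacity $D$ is $\Theta(n\min\{(\phi^2n)^{1/3},\,n/D\})$, for $\phi$ and $D$ up to almost $n$. For a fixed battery and noise level the answer is thus $\Theta(n^{4/3})$. If the load pattern is periodic, the expected time drops to $\Theta(n\log n)$. As a special case, we determine the smoothed complexity of the Ramer–Douglas–Peucker algorithm on time series with perturbed increments.

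## 1 Introduction

### 1.1 Nested constraints and battery scheduling

The quadratic resource allocation problem (QRAP) asks for the minimum of a separable convex quadratic function, given bounds on the variables and a prescribed total. Adding bounds on the partial sums $s_j:=x_1+\dots+x_j$ gives the problem

$$
\begin{aligned}
\text{QRAP-NC:}\quad \min_{x\in\mathbb R^n}\ &\sum_{i=1}^n\Big(\frac{x_i^2}{2a_i}+p_ix_i\Big)\\
\text{s.t. }&L_j\le s_j\le U_j,\quad 1\le j<n,\\
&s_n=0,\\
&l_i\le x_i\le u_i,\quad 1\le i\le n.
\end{aligned}
$$

We assume that $x=0$ is feasible, that $0<a_i\le1$, and that $p\in[0,1]^n$. Every feasible instance can be put in this form by moving the origin to a feasible point, adding a constant to all $p_i$, and rescaling. We call
$$D:=\min_jU_j-\max_jL_j\ge0$$
the *capacity* of the instance.

Our main example is the problem BATTERY of [16], in which a battery flattens a load profile $p$. As in the experiments of [16], the battery starts and ends with the same charge $S_{\rm start}$. In suitable units, this is QRAP-NC with
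$$a_i=1,\qquad [l_i,u_i]=[X_{\min},X_{\max}],\qquad [L_j,U_j]=[-S_{\rm start},\,D-S_{\rm start}].$$

### 1.2 Background and contribution

Vidal, Gribel and Jaillet [18] and Schoot Uiterkamp, Hurink and Gerards [16] solve QRAP-NC in $O(n\log n)$ time. An older method is the infeasibility-guided algorithm $\mathrm{ALG}_{\rm inf}$ of van der Klauw, Gerards and Hurink [9], which repeatedly splits the problem at a most violated nested constraint. The same scheme is used in vessel speed optimization under the name recursive smoothing [8, 11], and Wu, Nip and He [19] develop it for integer variables.

The worst-case time of $\mathrm{ALG}_{\rm inf}$ is quadratic, but the instances that cause this are considered pathological [15]. In the experiments of [16], it is an order of magnitude faster than the algorithm of [18]. Its running time grows about linearly on synthetic data, varies strongly between instances, and decreases as the battery grows. We are not aware of a probabilistic analysis of the algorithm.

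Since real loads are noisy, it is natural to ask how slow $\mathrm{ALG}_{\rm inf}$ can be on a noisy load. We study this by smoothed analysis [17], in the model of Beier and Vöcking [2]: an adversary chooses for each $p_i$ a density bounded by $\phi$. We obtain the following results.

1. The smoothed running time is $\Theta(n\min\{(\phi^2n)^{1/3},n/D\})$ (Theorem 1). The upper bound holds for general QRAP-NC and the lower bound already for BATTERY. Thus, constant noise lowers the exponent from $2$ to exactly $4/3$. Against the worst load pattern, extra capacity helps only beyond order $(n/\phi)^{2/3}$.
2. For a fixed battery and a periodic load pattern with independent noise, the expected time is $\Theta(n\log n)$ (Theorem 2).
3. The first formula, with the tolerance in place of $D$, also gives the smoothed complexity of the Ramer–Douglas–Peucker algorithm [5, 12] on time series (Corollary 1).

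Hershberger and Snoeyink [7] established the quadratic worst case of the latter algorithm and gave an $O(n\log n)$ implementation based on convex hulls. Our bound concerns the ordinary implementation. Zigzags are the standard bad inputs for it, and our lower bound determines which zigzags survive noise.

The closest analyses that we know concern left-to-right maxima, quicksort and Hoare's find under additive noise [4, 6, 10]. For the latter two, the smoothed exponent is $3/2$. From this work we take the idea of bounding recursion depth by counting records. There, however, the entries of one fixed sequence are perturbed independently. Here the noise accumulates along partial sums, and the sequence changes nonlinearly from call to call.

Section 2 describes the algorithm and the noise model. We prove the lower bound in Section 3 and the upper bound in Section 4. Section 5 treats periodic loads and line simplification, and Section 6 concludes.

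## 2 The infeasibility-guided algorithm for QRAP-NC

### 2.1 Description of the algorithm

Let $x^*$ be the optimal solution and $s^*$ its vector of partial sums. For a Lagrange multiplier $\delta\in[0,1]$, define
$$x_i[\delta]:=\max\{l_i,\min\{a_i(\delta-p_i),u_i\}\},\qquad S_j(\delta):=\sum_{i\le j}x_i[\delta].$$
The function $x_i[\cdot]$ is non-decreasing and $1$-Lipschitz, and it vanishes at $p_i$. In particular, $|x_i[\delta]|\le1$. An *interval* is a set of indices $(v,w]=\{v+1,\dots,w\}$.

**Algorithm 1** ($\mathrm{ALG}_{\rm inf}$). Start with a call on $(0,n]$ and $s_0=s_n=0$. A call on $(v,w]$ does the following.

1. Solve the QRAP on $(v,w]$, that is, find $\delta$ with $S_w(\delta)-S_v(\delta)=s_w-s_v$.
2. Compute $z_j:=s_v+S_j(\delta)-S_v(\delta)$ for $v\le j\le w$. Let $h$ be the maximum of $0$ and all $z_j-U_j$ and $L_j-z_j$ with $v<j<w$.
3. If $h=0$, output $x_i[\delta]$ for $i\in(v,w]$.
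4. Otherwise, choose any $j$ attaining $h$, set $s_j$ to the violated bound, and recurse on $(v,j]$ and $(j,w]$.

We refer to $w-v$, $\delta$, $h$ and $j$ as the *length*, *multiplier*, *violation* and *split index* of the call. The *work* $W$ is the total length of all calls. With a linear-time QRAP algorithm [3], the running time is $\Theta(W)$. A sorting-based subroutine adds at most a logarithmic factor.

The correctness of the algorithm is known [9]. We need a quantitative version, which says that the violation equals the distance to the optimum.

**Lemma 1.** *In every call, $s_v=s_v^*$ and $s_w=s_w^*$, and $\delta$ can be chosen in $[0,1]$. The errors $\Delta_j:=z_j-s_j^*$ satisfy $\max_{v\le j\le w}|\Delta_j|=h$. If $h>0$, both child calls have length at least $h$.*

*Proof.* See Appendix A.1. ∎

### 2.2 Smoothed instances

Variable $i$ is *free at $\delta$* if $l_i<a_i(\delta-p_i)<u_i$. Fix $q\in(0,1]$. A *$(\phi,q)$-smoothed instance* consists of deterministic data $a,l,u,L,U$ with all $a_i\ge q$, and independent random variables $p_i\in[0,1]$ with densities at most $\phi$, such that
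$$\Pr(i\text{ is free at }\delta)\ge q\qquad\text{for all }i\text{ and all }\delta\in[0,1].\tag{1}$$

For BATTERY with rate limits $\pm X$, Condition (1) holds with $q=1$ if $X\ge1$. For $0<X<1$, it holds with $q=\theta X$ if all densities are at least $\theta>0$ on $[0,1]$. The rate limits may therefore be active most of the time. From now on, $n$ is large and logarithms are binary. The positive constants $c$ and $C$, and those in asymptotic notation, may depend on $q$.

Call an interval $J$ *regular* if, at every $\delta\in[0,1]$, at least $q|J|/2$ of its variables are free. With $\gamma:=q^2/2$, integration over the multiplier shows that a regular interval satisfies
$$\sum_{i\in J}\big(x_i[\delta]-x_i[\delta']\big)\ge\gamma|J|(\delta-\delta')\qquad\text{for }0\le\delta'\le\delta\le1.\tag{2}$$

**Lemma 2.** *An interval $J$ is regular with probability at least $1-Ce^{-c|J|}$.*

*Proof.* Variable $i$ is free exactly when $\delta$ lies strictly between its breakpoints $p_i+l_i/a_i$ and $p_i+u_i/a_i$. Hence, the number of free variables attains its minimum over $[0,1]$ at $0$ or at a breakpoint in $[0,1]$. For a breakpoint of variable $i$, condition on $p_i$ and apply (1) and Hoeffding's inequality to the other variables. The point $0$ needs no conditioning. A union bound over these at most $2|J|+1$ points completes the proof. ∎

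**Remark.** Without Condition (1), the rate limits can hide the noise completely. Let $n$ be odd, $a_i=1$, and $u_i=-l_i=X:=1/20$. Let $U_j=-L_j$ be strictly decreasing with values in $(0,X/2)$. Draw $p_i$ uniformly from $[0.4,0.6]$ if $i=1$, from $[0,0.2]$ if $i$ is even, and from $[0.8,1]$ otherwise.

In a call on $(0,w]$ with $\delta\in[0.25,0.75]$, we have $z_j=x_1[\delta]$ for odd $j$ and $z_j=x_1[\delta]+X$ for even $j$. By induction, the call on $(0,w]$ has $x_1[\delta]=s_w\in\{0,L_w\}$ if $w$ is odd, and $x_1[\delta]=U_w-X$ if $w$ is even. Its multiplier $p_1+x_1[\delta]$ lies in the stated range. For $w>1$, its unique most violated constraint is at $w-1$, and is an upper bound exactly when $w$ is odd. Thus $W\ge n^2/2$ for every outcome, although $\phi=5$.

## 3 A lower bound for BATTERY

In this section, we let the load alternate between a high and a low level, so that its partial sums form a zigzag with teeth of width about $b$. The algorithm then tends to remove one tooth per call. The last tooth beats the previous one on its side by a margin of order $b^2/n$, whereas the noise between them has order $\sqrt b/\phi$. These balance at $b=(n/\phi)^{2/3}$.

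**Lemma 3.** *Let $\phi\ge2$ and let $b$ be an integer with*
$$\max\{64(n/\phi)^{2/3},\,80D\}\le b\le n/100.$$
*There is a $(\phi,1)$-smoothed instance of BATTERY with capacity $D$ and rate limits $\pm1$ on which, with probability at least $1/2$, at least $n/(20b)$ calls have length at least $n/2$ and violation at least $b/4$.*

*Proof.* Put $H:=b/4$ and choose $j_0\in[0,2b)$ such that $n-j_0$ is an odd multiple of $b$. Let $T_j=0$ for $j\le j_0$. After $j_0$, let $T$ be a triangular wave between $H$ and $-H$ with slopes $\pm1/4$. Its period is $4b$, and $|T_n|=H$.

Draw $p_i$ uniformly from the interval of length $1/\phi$ centered at $1/2-(T_i-T_{i-1})$. Then
$$Y_j:=\sum_{i\le j}(1/2-p_i)=T_j+Z_j,$$
where $Z$ is a centered random walk with step variance $1/(12\phi^2)$.

Cut $[0,n]$ into closed pieces of length $b$, the last possibly shorter. Let $\Gamma$ be the sum over all pieces of $\max Z-\min Z$ on the piece. Doob's $L^2$ inequality gives $\mathbb E\Gamma\le2n/(\phi\sqrt b)$. Since $b^3\ge2^{18}n^2/\phi^2$, the inequalities of Kolmogorov and Markov show that, with probability at least $1/2$,
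$$\max_j|Z_j|\le H/20\qquad\text{and}\qquad\Gamma\le\frac{8n}{\phi\sqrt b}.\tag{3}$$
We assume (3) from here on, and note that $D\le H/20$.

Consider a call on $(0,w]$ with $w\ge n/2$, and put $y:=Y_w-s_w^*$. The rate limits are inactive, so
$$z_j=Y_j-\frac jw\,y.$$
We always have $|y|\le1.1H$. We show by induction that $|y|\ge H/2$, which is true for $w=n$.

Suppose that $y\le-H/2$; the other sign is symmetric. Let $k$ be the last index below $w$ with $T_k=H$. Then $w-k\le4b\le0.08w$, and the upper constraint at $k$ is violated by at least
$$0.95H+0.92\cdot H/2-D\ge1.36H.$$
No lower constraint is violated by more than $1.05H$. Hence, the call fixes an upper constraint, at an index $j$ with $z_j\ge z_k$. This means that
$$Y_j-Y_k\ge(k-j)|y|/w.\tag{4}$$
The right-hand side is at least $-0.088H$. Therefore $Y_j-s_j^*\ge0.8H$, which completes the induction.

It remains to show that $w$ decreases slowly. If $j<k$, then (4) and $T_j\le T_k$ give
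$$Z_j-Z_k\ge\frac{(k-j)b}{8n}.$$
Call the segment $[j,k]$ *long* if $k-j>b$. The long segments of different calls have disjoint interiors, and each piece overlaps at most two of them. Their total length is thus at most
$$\frac{8n}{b}\cdot2\Gamma\le\frac{128n^2}{\phi b^{3/2}}\le\frac n4.$$
Apart from its long segment, if it has one, a call decreases $w$ by at most $5b$. So at least $n/(20b)$ calls take place before $w$ falls below $n/2$. ∎

## 4 A matching upper bound for QRAP-NC

In this section, we bound the recursion depth for $1\le\phi\le n$. Section 4.1 fixes notation. Section 4.2 shows that a deep recursion forces a long sequence of records whose values are close together, and Section 4.3 shows that noise destroys such sequences. We combine the two facts in Section 4.4.

### 4.1 Notation

By Lemma 2, there is a power of two $g_0=\Theta(\log n)$ such that, with probability $1-O(n^{-2})$, all intervals of length at least $g_0$ are regular. We denote this event by $\mathcal E$.

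Fix a path from the root to a leaf of the recursion tree, and discard the leaf. For a power of two $m<2n$, *stage $m$* consists of the calls on this path with length in $(m/2,m]$. The stages with $m\le g_0$ contain at most $g_0$ calls in total, so we consider only $m\ge2g_0$.

A call is *upper* or *lower* according to the bound that it fixes. It is *left* or *right* according to the child in which the path continues. The substitution $(x,p)\mapsto(-x,1-p)$ exchanges upper and lower calls. Reversing the indices exchanges both upper with lower and left with right. Both operations preserve $\phi$, $q$ and $D$. It therefore suffices to study upper left calls, and to apply the results to the instance and its three mirror images.

Put $A_k(\delta):=S_k(\delta)-U_k$ for $1\le k<n$. Indices $k_1<\dots<k_r$ form a *$\delta$-ladder* if
$$A_k(\delta)\le A_{k_t}(\delta)\qquad\text{whenever }k_1\le k\le k_t.$$
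The *rise* of the ladder is $A_{k_r}(\delta)-A_{k_1}(\delta)$. Finally, $G_M$ denotes the grid $\{0,1/M,\dots,1\}$.

### 4.2 Relation between calls and ladders

Different calls use different multipliers. Lemma 4 shows that within a stage these are close, and Lemma 5 replaces them by a single grid point.

**Lemma 4.** *Assume $\mathcal E$. If a call in stage $m$ has multiplier $\delta$ and violation $h$, then the multiplier $\delta'$ of any later call in the stage satisfies $|\delta-\delta'|\le4h/(\gamma m)$.*

*Proof.* Let the later call be on $(v,w]$. The sum of $x_i[\delta']$ over this interval is $s_w^*-s_v^*$. Hence, the sum of $x_i[\delta]-x_i[\delta']$ is $\Delta_w-\Delta_v$, where $\Delta$ is the error of the earlier call. By Lemma 1, its absolute value is at most $2h$. Now apply (2) with $w-v>m/2$. ∎

**Lemma 5.** *Assume $\mathcal E$. Consider consecutive calls in one stage, the first of which has violation at most $h$, and let $M\ge n/h$ be an integer. For some $\delta\in G_M$, the split indices of the upper left calls among them form a $\delta$-ladder with rise at most $7h/\gamma$.*

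*Proof.* Let $\delta^0$ be the multiplier of the first call. Let $\delta$ be the smallest point of $G_M$ that is at least all multipliers of these calls. By Lemma 4,
$$0\le\delta-\delta^0\le\frac{4h}{\gamma m}+\frac hn.$$

Let $k_1<\dots<k_r$ be the split indices. They are produced in decreasing order. Thus, all of $k_1,\dots,k_t$ and the indices between them are candidates in the call that chooses $k_t$. If that call has multiplier $\delta_t$, then
$$A_{k_t}(\delta_t)-A_k(\delta_t)\ge0\qquad\text{for }k_1\le k\le k_t.$$
This difference is non-decreasing in the multiplier, so the indices form a $\delta$-ladder.

Since $s^*_{k_t}=U_{k_t}$, the number $A_{k_r}(\delta^0)-A_{k_1}(\delta^0)$ is a difference of two errors of the first call, and is at most $2h$. Passing from $\delta^0$ to $\delta$ increases it by at most $\min\{m,n\}(\delta-\delta^0)\le4h/\gamma+h$. ∎

### 4.3 Bounding the size of a ladder

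We use the following consequence of theorems of Rogozin [13] and Ball [1] (see [14]): *the sum of $k$ independent real random variables with densities at most $K$ has density at most $\sqrt2K/\sqrt k$.*

For a power of two $g$, a *$g$-cell* is an interval $((t-1)g,tg]$. Cells form a binary tree, whose root we take to be the smallest cell containing $(0,n]$.

The noise in a $g$-cell has order at least $\sqrt g/\phi$. One thus expects a ladder with rise $B$ to meet $O(\phi B/\sqrt g)$ such cells. The difficulty is that there are too many sets of cells for a direct union bound. We overcome this by moving to a scale at which the ladder has a short description.

**Lemma 6.** *With probability $1-O(n^{-2})$, both of the following hold.*

*(a) For every $\delta\in G_n$, every $B\ge0$ and every power of two $g\in[g_0,n]$, a $\delta$-ladder with rise at most $B$ meets at most $C(\phi B/\sqrt g+n^{1/4}\log n)$ of the $g$-cells.*

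*(b) For every $\delta\in G_{n^9}$, a $\delta$-ladder with rise at most $7n^{-8}/\gamma$ has at most $2g_0$ elements.*

*Proof.* Fix $\delta$ and condition on the status of every variable at $\delta$: free, at its lower bound, or at its upper bound. The $x_i[\delta]$ remain independent, and by (1) the free ones have densities at most $\phi/q^2$.

As $\mathcal E$ fails with probability $O(n^{-2})$, we need only treat status vectors for which every interval of length at least $g_0$ has a fraction at least $q/2$ of free variables. The sum of the $x_i[\delta]$ over an interval of length $g\ge g_0$ then has density at most
$$\psi_g:=2q^{-5/2}\phi/\sqrt g.$$
The probabilities below are conditional on such a status vector.

*Part (a), one family of cells.* Let $Q_1<\dots<Q_N$ be $g$-cells that meet $\{1,\dots,n-1\}$, where $g\ge g_0$ and $N\ge12$. Put
$$d:=\lfloor(N-1)/2\rfloor-1\ge N/3,\qquad\mu_t:=\max_{k\in Q_{2t}}A_k(\delta)\quad(1\le t\le d+1).$$
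Suppose that a ladder with rise at most $B$ meets all $N$ cells. Then $\mu_t$ is at least the value of a ladder element in $Q_{2t}$, and at most the value of a ladder element in $Q_{2t+1}$. Consequently,
$$\mu_1\le\mu_2\le\dots\le\mu_{d+1}\le\mu_1+B.\tag{5}$$

Condition further on all variables outside $Q_3,Q_5,\dots,Q_{2d+1}$. Then $\mu_{t+1}-\mu_t$ is a constant plus the sum of the $x_i[\delta]$ over $Q_{2t+1}$. These $d$ differences are independent with densities at most $\psi_g$, and (5) confines them to a simplex of volume $B^d/d!$. So (5) has probability at most $(e\psi_gB/d)^d$. For
$$B=B_{N,g}:=N/(3^{25}e\psi_g),$$
this probability is at most $3^{-8N}$.

*Part (a), the union bound.* Call a family of $N$ cells of equal length *compact* if its members have at most $6N$ distinct proper ancestors in total. We can describe it by listing, for each ancestor in breadth-first order, whether its left child, its right child, or both contain a member. For given $g$ and $N$, there are therefore at most $3^{7N}$ compact families.

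Sum $3^{7N}3^{-8N}$ over all $N\ge12\log n$, all $g\ge g_0$ and all $\delta\in G_n$. The total is $O(n^{-2})$. Outside an event of this probability, no such compact family satisfies (5) with $B=B_{N,g}$. Hence, whenever a ladder with rise at most $B$ meets every member of a compact family of $N$ cells of length $g\ge g_0$,
$$N\le C\big(\phi B/\sqrt g+\log n\big).\tag{6}$$

*Part (a), choice of scale.* Take any ladder with rise at most $B$, and let $N(g)$ be the number of $g$-cells that it meets. Choose a cell length $g'\ge g$ that maximizes $N(g')(g')^{1/4}$. The $g'$-cells met by the ladder have at most
$$N(g')\sum_{k\ge1}2^{-k/4}\le6N(g')$$
proper ancestors, so they form a compact family. By (6),
$$N(g)\le(g'/g)^{1/4}N(g')\le C\big(\phi B/\sqrt g+n^{1/4}\log n\big).$$

*Part (b).* A ladder with more than $2g_0$ elements contains three indices at mutual distance at least $g_0$. For fixed indices, the two successive differences of $A(\delta)$ are independent with densities at most $C\phi\le Cn$. Both lie in $[0,7n^{-8}/\gamma]$ with probability $O(n^{-14})$. There are $O(n^{12})$ choices for the indices and $\delta$. ∎

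### 4.4 Time complexity

We now prove the main result. We read $n/0$ as $\infty$.

**Theorem 1.** *Fix $q\in(0,1]$ and let $1\le\phi\le n$. On every $(\phi,q)$-smoothed instance with capacity $D$, and for every tie-breaking rule, the recursion depth of $\mathrm{ALG}_{\rm inf}$ is*
$$O\Big(\min\Big\{(\phi^2n)^{1/3}+\phi\log^{5/2}n,\ \frac nD+\log^2n\Big\}\Big)\tag{7}$$
*with probability $1-O(n^{-2})$. If $2\le\phi\le n/\log^8n$ and $0\le D\le n/\log^2n$, then the supremum of $\mathbb EW$ over these instances is*
$$\Theta\Big(n\min\Big\{(\phi^2n)^{1/3},\ \frac nD\Big\}\Big),$$
*and this order is attained by instances of BATTERY.*

*Proof.* Assume $\mathcal E$ and the conclusions of Lemma 6 for the instance and its mirror images. The rest of the proof of (7) is deterministic and applies to every path.

Given a threshold $\tau\in\{g_0,n^{-8}\}$, we divide stage $m$ as follows. Let $h$ be the violation of its first unassigned call.

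- If $h\le\tau$, all remaining calls form the *tail* of the stage.
- Otherwise, this call starts a *phase of height $h$*. The phase ends just before the next call with violation below $h/2$, or at the end of the stage.

Successive heights decrease by a factor of more than two, so a stage has $O(\log n)$ phases. Each call *cuts off* the child that the path does not enter, and the intervals cut off are disjoint.

*The first bound in (7).* Take $\tau=g_0$ and consider a phase of height $h$. By Lemma 1, each of its calls cuts off at least $h/2$ indices. The phase thus has at most $2m/h$ calls.

By the same lemma, its split indices are at mutual distance at least $h/2$. If $g$ is the largest power of two not exceeding $h$, each $g$-cell contains at most two of them. Lemma 5 with $M=n$ and Lemma 6(a) now bound the number of calls of each of the four types by $C(\phi\sqrt h+n^{1/4}\log n)$. Together, the phase has at most
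$$C\min\{\phi\sqrt h,\ m/h\}+Cn^{1/4}\log n$$
calls.

The minimum is largest at $h=(m/\phi)^{2/3}$, where it equals $(\phi^2m)^{1/3}$. Its sum over all phases is dominated by two geometric series, and is $O((\phi^2m)^{1/3})$.

For the tail, we apply the same two lemmas with $h=g=g_0$. It has at most $Cg_0(\phi\sqrt{g_0}+n^{1/4}\log n)$ calls. Summing over all stages gives the depth bound
$$O\big((\phi^2n)^{1/3}+\phi\log^{5/2}n+n^{1/4}\log^3n\big),$$
in which the first term absorbs the last.

*The second bound in (7).* Take $\tau=n^{-8}$. By Lemma 5 with $M=n^9$ and Lemma 6(b), the tail has at most $8g_0$ calls.

In a phase of height $h$, consider two left calls with no left call between them. Let their split indices be $j>j'$ and their multipliers $\delta$ and $\delta'$. The later call has right end $j$ and cuts off $(j',j]$.

If one call is upper and the other is lower, then $j-j'\ge|s_j^*-s_{j'}^*|\ge D$. If both are upper, then
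$$A_j(\delta)-A_{j'}(\delta)\ge0\qquad\text{and}\qquad A_j(\delta')-A_{j'}(\delta')\le-h/2.$$
The first inequality holds because the earlier call chose $j$. The second holds because the later call has $z_j=U_j$ and violation at least $h/2$. Lemma 4, applied to the first call of the phase, gives
$$\frac h2\le(j-j')|\delta-\delta'|\le(j-j')\frac{8h}{\gamma m}.$$
Hence $j-j'\ge\gamma m/16$. The cases of two lower calls and of right calls are symmetric.

So all but two calls of each phase cut off at least $\min\{D,\gamma m/16\}$ indices. Stage $m$ therefore has $O(m/D+\log n)$ calls, and summing over $m$ proves (7).

*The expected work.* We have $W\le n^2$, and $W$ is at most $n$ times the number of calls on a longest path. In the stated ranges of $\phi$ and $D$, the second summand of each bound in (7) is at most the first. This gives the upper bound.

For the lower bound, apply Lemma 3 with $b=\lceil\max\{64(n/\phi)^{2/3},80D\}\rceil$. It yields $\mathbb EW\ge n^2/(80b)$. ∎

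If there are no lower nested constraints, we may take $L_j=-n$, so that $D\ge n$. Then (7) gives expected work $O(n\log^2n)$. The exponent $4/3$ thus requires nested constraints on both sides.

## 5 Two special cases

### 5.1 Periodic loads

The load in Lemma 3 oscillates with a period that grows with the horizon. Household loads instead follow a daily pattern, and this changes the answer.

**Theorem 2.** *Fix the battery parameters of BATTERY and a periodic sequence of densities on $[0,1]$ that satisfies (1). If the loads are drawn independently from these densities, then $\mathbb EW=\Theta(n\log n)$. The constants depend on the battery and the densities.*

*Proof.* See Appendix A.2. ∎

For a fixed battery and independent noise, the order $n\log n$ that [16] guarantees in the worst case is therefore also what $\mathrm{ALG}_{\rm inf}$ achieves on average for periodic loads.

### 5.2 Line simplification

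The Ramer–Douglas–Peucker algorithm with tolerance $\varepsilon$ scans a polyline for a vertex farthest from the line through its end points. It stops if the distance is at most $\varepsilon$. Otherwise, it splits the polyline at that vertex and recurses. We apply it to the time series with vertices $(j,p_1+\dots+p_j)$ for $0\le j\le n$.

**Corollary 1.** *Let $2\le\phi\le n/\log^8n$ and $0\le\varepsilon\le n/1000$. Over all independent increments $p_i\in[0,1]$ with densities at most $\phi$, the supremum of the expected running time is*
$$\Theta\big(n\min\{(\phi^2n)^{1/3},\ n/\varepsilon\}\big).$$

*Proof.* Consider BATTERY with $D=0$ and rate limits $\pm1$. The multiplier $\delta$ of a call is the slope of the chord between its end points, and vertex $j$ is at distance $|z_j|/\sqrt{1+\delta^2}$ from that line. Hence, line simplification makes the same splits as $\mathrm{ALG}_{\rm inf}$, except that it may stop earlier.

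Each of its splits has violation above $\varepsilon$, so by Lemma 1 its depth is at most $1+n/\varepsilon$. Together with Theorem 1, this gives the upper bound.

For the lower bound, use Lemma 3 with $b=\lceil\max\{64(n/\phi)^{2/3},6\varepsilon\}\rceil$. The calls constructed there form a path from the root. Each has a vertex at distance at least $b/(4\sqrt2)>\varepsilon$, so all of them are carried out. ∎

## 6 Conclusions

We determined the smoothed complexity of the infeasibility-guided algorithm in terms of the horizon, the noise level and the capacity. Noise that is not hidden by the rate limits removes the quadratic worst case, but it leaves a polynomial gap to the algorithms of [16, 18]. Periodicity of the load closes this gap. A capacity close to $n$, or one-sided constraints, closes it up to a logarithmic factor.

These results are asymptotic. We did not optimize the constants or run experiments, and the bounds do not predict which algorithm wins on a horizon of a few days. It remains open how the complexity depends on $q$ as $q\to0$, and what happens when the noise is correlated over time.

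## Appendix A: Proofs of Lemma 1 and Theorem 2

### A.1 Proof of Lemma 1

Extend the formula for $x_i[\cdot]$ to all real multipliers. The Karush–Kuhn–Tucker conditions give numbers $\chi_1,\dots,\chi_n$ with $x_i^*=x_i[\chi_i]$ and
$$\chi_k<\chi_{k+1}\ \Rightarrow\ s_k^*=U_k,\qquad\chi_k>\chi_{k+1}\ \Rightarrow\ s_k^*=L_k.\tag{8}$$

We may assume that all $\chi_i$ lie in $[0,1]$. Indeed, let $(v,w]$ be a maximal interval on which $\chi_i>1$. By (8) and $s_0^*=s_n^*=0$, we have $s_v^*\ge0\ge s_w^*$. On the other hand, $x_i^*\ge x_i[1]\ge0$ on this interval. So $x_i^*=x_i[1]=0$ there, and lowering these $\chi_i$ to $1$ preserves all conditions. Negative values are treated symmetrically.

We now use induction over the calls. Suppose that a call has $s_v=s_v^*$ and $s_w=s_w^*$. Since $x_i[0]\le x_i^*\le x_i[1]$, continuity gives a multiplier $\delta\in[0,1]$. We have $\Delta_v=\Delta_w=0$, and the feasibility of $s^*$ gives $h\le\max_j|\Delta_j|$.

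Suppose that $\max_j\Delta_j>0$, and let $j,\dots,j'$ be a maximal run of indices attaining this maximum. Then $x_j[\delta]>x_j^*$ and $x_{j'+1}[\delta]<x_{j'+1}^*$. Hence
$$\chi_j<\delta<\chi_{j'+1}.$$
By (8), some $k\in[j,j']$ has $s_k^*=U_k$, and so $\max_j\Delta_j=z_k-U_k\le h$. Symmetrically, $\min_j\Delta_j\ge-h$. This proves $\max_j|\Delta_j|=h$.

If the call fixes the upper constraint at $j$, then
$$h=z_j-U_j\le z_j-s_j^*\le h,$$
so $s_j^*=U_j$. The lower case is the same, and the induction continues.

Finally, $|\Delta_i-\Delta_{i-1}|\le|\delta-\chi_i|\le1$. As $|\Delta|$ equals $h$ at the split index and $0$ at both ends, both children have length at least $h$. ∎

### A.2 Proof of Theorem 2

In this proof, constants may depend on the battery and the densities. Since $x_i[0]\le0\le x_i[1]$, there is a $\delta^0\in[0,1]$ for which the means of the $x_i[\delta^0]$ sum to zero over one period. Put $Z_j:=S_j(\delta^0)$.

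The steps of $Z$ are independent and bounded, and by (1) they have positive variance. The mean increment of $Z$ over any interval is $O(1)$. By the central limit theorem, there are $\theta>0$ and $k_0$ with the following property. Over any interval of length $k\ge k_0$, the increment is at least $\sqrt k$ with probability at least $\theta$, and at most $-\sqrt k$ with probability at least $\theta$.

Call an interval *$k$-flat* if it has no subinterval with increment at least $\sqrt k$, or has none with increment at most $-\sqrt k$. By independence,
$$\Pr(J\text{ is }k\text{-flat})\le2(1-\theta)^{\lfloor|J|/k\rfloor}\qquad\text{for }k\ge k_0.\tag{9}$$

In a call with violation $h$, all increments of $z$ have absolute value at most $D+2h$. They bound the increments of $Z$ from above if $\delta\ge\delta^0$, and from below otherwise. Thus,
$$D+2h<\sqrt k\quad\Longrightarrow\quad\text{the interval of the call is }k\text{-flat}.\tag{10}$$

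*Lower bound.* Apply (9) and (10) with $h=0$ and a constant $k$. With probability at least $1/2$, every leaf has length $O(\log n)$. At most $\sqrt n$ leaves have depth at most $\frac12\log n$, and they then cover $o(n)$ indices. Hence $\mathbb EW=\Omega(n\log n)$.

*Upper bound.* Fix an index $i$ and a power of two $m$. Let $N$ be the number of calls that contain $i$ and have length in $(m/2,m]$. It suffices to prove $\mathbb EN=O(1)$, since summing over $i$ and $m$ then gives the theorem.

These calls are nested and lie in $V:=(i-m,i+m]\cap(0,n]$. Let $t$ be a power of two with $t_0\le t\le m$, where $t_0$ is a large constant. Let $\omega$ be the largest absolute increment of $Z$ over a subinterval of $V$ of length at most $m/t$. Except with probability $Cte^{-c\sqrt t}$, the following hold:

- All subintervals of $V$ of length above $m/2$ are regular. This follows from Lemma 2.
- We have $\omega\le t^{-1/4}\sqrt m$. This follows from Hoeffding's maximal inequality on at most $2t$ pieces of length $m/t$. The means are negligible because $t^{-1/4}\sqrt m\ge t_0^{1/4}$.

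Assume both, and suppose that $N>t$. Then one of the $N$ calls has a child of length at most $m/t$. Let this call have multiplier $\delta$ and violation $h$. Over its whole interval, $S(\delta)$ changes by at most $D$ and $Z$ by at most $t\omega$. By (2),
$$\gamma\,\frac m2\,|\delta-\delta^0|\le D+t\omega.$$
Across the short child, the error of the call changes by exactly $h$ in absolute value. Therefore,
$$h\le D+\omega+\frac mt|\delta-\delta^0|\le Ct^{-1/4}\sqrt m.$$

By (10), the interval of the call is $k$-flat for $k=\lceil C'm/\sqrt t\rceil\ge k_0$, with $C'$ a suitable constant. This interval contains one of the at most eight $(m/4)$-cells inside $V$, and that cell is $k$-flat as well. By (9), the probability that any of these cells is $k$-flat is at most $Ce^{-c\sqrt t}$.

We conclude that $\Pr(N>t)\le Cte^{-c\sqrt t}$. Since $N\le m$, summing $2t\Pr(N>t)$ over the powers of two $t\in[t_0,m]$ gives $\mathbb EN=O(1)$. ∎

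## References

[1] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

[2] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. System Sci.* 69, 2004.

[3] P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.* 3, 1984.

[4] V. Damerow, F. Meyer auf der Heide, H. Räcke, C. Scheideler, and C. Sohler. Smoothed motion complexity. *Proc. ESA*, 2003.

[5] D. H. Douglas and T. K. Peucker. Algorithms for the reduction of the number of points required to represent a digitized line or its caricature. *The Canadian Cartographer* 10, 1973.

[6] M. Fouz, M. Kufleitner, B. Manthey, and N. Zeini Jahromi. On smoothed analysis of quicksort and Hoare's find. arXiv:0904.3898, 2009.

[7] J. Hershberger and J. Snoeyink. Speeding up the Douglas–Peucker line-simplification algorithm. Technical Report TR-92-07, University of British Columbia, 1992.

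[8] L. M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte. Analysis of an exact algorithm for the vessel speed optimization problem. *Networks* 62, 2013.

[9] T. van der Klauw, M. E. T. Gerards, and J. L. Hurink. Resource allocation problems in decentralized energy management. *OR Spectrum* 39, 2017.

[10] B. Manthey and T. Tantau. Smoothed analysis of binary search trees and quicksort under additive noise. *Proc. MFCS*, 2008.

[11] I. Norstad, K. Fagerholt, and G. Laporte. Tramp ship routing and scheduling with speed optimization. *Transp. Res. Part C* 19, 2011.

[12] U. Ramer. An iterative procedure for the polygonal approximation of plane curves. *Comput. Graphics Image Process.* 1, 1972.

[13] B. A. Rogozin. An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.* 32, 1987.

[14] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

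[15] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink. On a reduction for a class of resource allocation problems. arXiv:2008.11829, 2020.

[16] M. H. H. Schoot Uiterkamp, J. L. Hurink, and M. E. T. Gerards. A fast algorithm for quadratic resource allocation problems with nested constraints. arXiv:2009.03880, 2020.

[17] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[18] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. *INFORMS J. Optim.* 1, 2019.

[19] Z. Wu, K. Nip, and Q. He. A new combinatorial algorithm for separable convex resource allocation with nested bound constraints. *INFORMS J. Comput.* 33, 2021.
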